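# Slow Self-Play of No-Regret Learners on the Identity Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-regularized-leader with step size proportional to $t^{-\alpha}$, $0<\alpha<1/2$, has regret $O(t^{1-\alpha})$ against any adversary. We show that a second copy of the algorithm, in one fixed zero-sum game, can be just as harmful. On the $n\times n$ identity matrix, $n\ge3$, the total regret of lazy gradient descent in self-play is $\Theta(t^{1-\max\{\alpha,1/n\}})$ from the worst initial scores. The same holds for Hedge, up to a factor $\log t$ when $\alpha\ge1/n$. Thus the slow rate that Daskalakis and Pan obtained for fictitious play by adversarial tie-breaking survives regularization until $\alpha$ reaches $1/n$.

## I. Introduction

The minimax theorem provides optimal strategies in every finite zero-sum game, and Brown [6] suggested that players could find them by *fictitious play*, repeatedly best responding to each other's history. Robinson [13] proved convergence, and Karlin [10] conjectured that the duality gap after $t$ steps is $O(t^{-1/2})$. Daskalakis and Pan [9] showed that on the identity matrix $I_n$ it can be $\Theta(t^{-1/n})$.

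Their example looks fragile. It needs an adversary to resolve exact ties, and a fixed priority order restores Karlin's rate on the same matrix [1]. We ask how far it can be pushed when best responses are smoothed, so that ties play no role and each player has a no-regret guarantee.

On $I_n$, the players keep score vectors $U_t,V_t\in\mathbb R^n$, play mixed strategies $x_t,y_t$, and update
$$U_{t+1}=U_t+x_t,\qquad V_{t+1}=V_t+y_t .$$
With step size $\eta_t=\eta t^{-\alpha}$, *Hedge* plays $x_{t,j}\propto\exp(\eta_tV_{t,j})$ and $y_{t,j}\propto\exp(-\eta_tU_{t,j})$. *Lazy gradient descent* plays the Euclidean projections of $\eta_tV_t$ and $-\eta_tU_t$ onto the simplex. In both, the step size multiplies the whole cumulative score. The sum of the two regrets,
$$\mathrm{Reg}(t)=\max_j\sum_{s\le t}y_{s,j}-\min_j\sum_{s\le t}x_{s,j},$$
is $t$ times the duality gap of the average strategies.

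For $\alpha<1/2$, the classical analysis gives regret $O(t^{1-\alpha})$ against arbitrary payoff sequences (see, e.g., [7]). One might expect self-play to do much better. We show that it need not.

**Theorem 1.** *Let $n\ge3$, $0<\alpha<1/2$ and $\eta>0$. Suppose that both players run Hedge, or both run lazy gradient descent, with step size $\eta t^{-\alpha}$.*

1. *On $I_n$, every choice of initial scores gives $\mathrm{Reg}(t)=O(t^{1-\max\{\alpha,1/n\}})$.*
2. *For lazy gradient descent on $I_n$, some initial scores give $\mathrm{Reg}(t)=\Theta(t^{1-\max\{\alpha,1/n\}})$.*
3. *For Hedge on $I_n$, some initial scores give $\mathrm{Reg}(t)=\Theta(t^{1-1/n})$ if $\alpha<1/n$, and $\mathrm{Reg}(t)=\Theta(t^{1-\alpha}/\log t)$ if $\alpha\ge1/n$.*
4. *The total regrets in Parts 2 and 3 also occur from zero initial scores, in an $(n+1)\times(n+1)$ game that depends on $n$, $\alpha$, $\eta$ and the algorithm.*

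Each lower bound holds along a single infinite execution, at all large times. For example, gradient descent with step size $t^{-1/3}$ attains its adversarial bound $t^{2/3}$ on $I_3$.

**Remark 1.** The initial scores, and the game in Part 4, come from a fixed-point theorem. We make no claim about typical initial scores. We leave open whether the logarithm in Part 3 can be removed.

*Related Work.* The closest work is [9], from which we take the matrix and the idea of repeatedly restarting a small subgame inside a larger one. For unregularized play, Wang [14] obtained the rate $t^{-1/3}$ with no ties after the first step. Abernethy, Lazarsfeld and Wibisono [2] extended this to $t^{-1/k}$, using $(k+1)^2-5$ strategies. Both constructions follow explicit sequences of pure best responses.

With a constant step size, gradient descent has worst-case regret $\Theta(\sqrt t)$ in $2\times2$ games with a unique interior equilibrium [4]. For large steps and almost all symmetric starts, it has regret $O(\sqrt t)$ in generalized rock-paper-scissors [11]. Chen and Peng [8] proved a square-root lower bound for Hedge in self-play. Fictitious play with vanishing smoothing is studied in [5]. For polynomially vanishing step sizes, we know of no earlier lower bound above $\sqrt t$ for our algorithms in self-play in a fixed zero-sum game.

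Our energy function comes from [3, 12], and our upper bound adapts Robinson's induction. Obtaining orbits from sign conditions on the faces of boxes is the idea behind the Poincaré–Miranda theorem and the method of covering relations [15].

## II. Preliminaries

**Basic Definitions:** A *regularizer* is a continuous, $(1/\beta)$-strongly convex function $R$ on the simplex that vanishes at the vertices. In particular, $R\le0$. Let $R^*(z)=\max_x\{\langle x,z\rangle-R(x)\}$, and let $q(z)=\nabla R^*(z)$ be the maximizer. It is standard that $q$ is $\beta$-Lipschitz and that
$$\frac{\|q(z')-q(z)\|^2}{2\beta}\le R^*(z')-R^*(z)-\langle q(z),z'-z\rangle\le\langle q(z')-q(z),z'-z\rangle. \tag{1}$$

We call $R$ *light-tailed* if $q_j(z)\le K\exp(-(\max z-z_j)/K)$ for some constant $K$. We call it *sparse* if, in addition, $q_j(z)=0$ whenever $\max z-z_j\ge K$. Hedge has the light-tailed regularizer $\eta^{-1}\sum x_j\log x_j$. Gradient descent has the sparse regularizer $(\|x\|^2-1)/(2\eta)$.

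Fix $n\ge3$, $0<\alpha<1/2$, and light-tailed regularizers $R,R'$ for the row and column players, with maximizers $q,q'$. Put $h(t)=1$ if both are sparse, and $h(t)=\log t$ otherwise.

**Dynamic:** Let $X_t(V)=q(V/t^\alpha)$ and $Y_t(U)=q'(-U/t^\alpha)$.

**Definition 1.** A *dynamic* is a sequence with $U_{t+1}=U_t+x_t$ and $V_{t+1}=V_t+y_t$, where $x_t=X_t(V_t)$ and $y_t=Y_t(U_t)$. In an *approximate dynamic*, the mixed strategies $x_t,y_t$ may differ from these by $O(t^{-8})$.

The *gap* is $\Gamma_t=\max V_t-\min U_t$, so $\mathrm{Reg}(t)=\Gamma_{t+1}+O(1)$. When the time is understood, $U_j,V_j$ denote coordinates, and we write
$$u_j=U_j-\min U,\qquad v_j=\max V-V_j.$$
Let $\Lambda(t)=K_1t^\alpha h(t)$, where $K_1$ is a large constant. If $v_j\ge\Lambda(t)$, then $X_t$ gives $j$ weight $O(t^{-10})$. The same holds for $u_j$ and $Y_t$.

**Energy:** Define $H_t=t^\alpha R^*(V_t/t^\alpha)+t^\alpha R'^*(-U_t/t^\alpha)$. For large $K_1$,
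$$0\le H_t-\Gamma_t=O(t^\alpha),\qquad H_t-\Gamma_t\le\Lambda(t)/2. \tag{2}$$
Moreover, $H_t-\Gamma_t=o(1)$ if all but one of the $u_j$, and all but one of the $v_j$, are at least $\Lambda(t)$. To see this, send those $u_j,v_j$ to infinity and integrate the tail bound.

Put $\Delta X_t=X_t(V_{t+1})-X_t(V_t)$ and $\Delta Y_t=Y_t(U_t)-Y_t(U_{t+1})$. Along an approximate dynamic, the first-order changes $\pm\langle x_t,y_t\rangle$ in the two halves of $H$ cancel. Therefore
$$H_{t+1}-H_t=D^V_t+D^U_t+d_t+O(t^{-8}). \tag{3}$$
Here $d_t$ accounts for the change in $t^\alpha$, and $0\le d_t=O(t^{\alpha-1})$ because $R,R'$ are bounded and nonpositive. The terms $D^V_t,D^U_t$ are the remainders from (1), so
$$\frac{t^\alpha}{2\beta}\|\Delta X_t\|^2\le D^V_t\le\langle\Delta X_t,y_t\rangle,\qquad \|\Delta X_t\|\le\beta t^{-\alpha}, \tag{4}$$
and likewise for $D^U_t,\Delta Y_t,x_t$. Comparing the maximization problems at times $t$ and $t+1$ gives $t^\alpha\|X_{t+1}(V)-X_t(V)\|^2=O(t^{\alpha-1})$. Hence
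$$\|X_{t+1}(V)-X_t(V)\|+\|Y_{t+1}(U)-Y_t(U)\|=O(t^{-1/2}). \tag{5}$$

Given a number $\Lambda$ that bounds $\Lambda(t)$ at all times under consideration, call a strategy $j$ *active* when $u_j<2\Lambda$ and $v_j<2\Lambda$.

**Lemma 1.** *Consider $o(\sqrt t)$ consecutive steps of an approximate dynamic, starting at time $t$. If at most one strategy is ever active during them, then $H$ increases by at most $2+o(1)$.*

*Proof.* Suppose no strategy other than $k$ is active. For each $j\ne k$, either $y_{t,j}$ or $(\Delta X_t)_j$ is $O(t^{-8})$. So $D^V_t\le(\Delta X_t)_k\,y_{t,k}+O(t^{-8})$. If $(\Delta X_t)_k<0$, then (4) forces $\|\Delta X_t\|=O(t^{-4})$. In either case $D^V_t\le(\Delta X_t)_k+O(t^{-4})$.

By (5), these bounds telescope to at most $1+o(1)$. The same applies to $D^U_t$, and the $d_t$ sum to $o(1)$. $\square$

**Outline of our Construction:** Suppose both players are playing strategy $0$. For every other $j$, the quantity $u_j$ falls while $v_j$ rises, and $w_j=u_j+v_j$ stays constant. Think of $j$ as a *clock* of size $w_j$ that *rings* when $u_j$ reaches zero. The column player then plays $j$ for about $w_j$ steps, until the row player follows. Strategies $0$ and $j$ have now exchanged roles.

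An isolated ring adds $\Theta(1)$ to the gap, whatever the step size. To make the gap grow at rate $1/L$, we therefore keep one clock at size about $L$ and store the accumulated gap in larger clocks. Their sizes are about $LN,LN^2,\dots$, and each clock rings $N$ times for every ring of the next.

Whenever a clock rings, all smaller clocks are made to ring almost simultaneously. Their offsets determine the weights they receive during the long ring, and hence their new sizes. Each new size must in turn bring its clock to the next collision with the right offset.

We cannot compute these values, since we know the gain per ring only up to a constant factor. We can, however, determine the sign of the error when an offset or a size is extreme. A fixed-point theorem then satisfies all the infinitely many conditions at once.

## III. The Counterexample

Parts 2 and 3 of Theorem 1 are special cases of the following theorem. Part 4 is proved at the end of this section, and Part 1 in the appendix.

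**Theorem 2.** *For $n\ge3$, $0<\alpha<1/2$ and any light-tailed regularizers, there is a dynamic for $I_n$ with*
$$\Gamma_t=\Theta\left(\frac{t}{\max\{t^\alpha h(t),\,t^{1/n}\}}\right).$$

*Proof of Theorem 2.* We first remove the tails of the strategies. We then analyze a single collision, and finally assemble the collisions into a dynamic.

**The local dynamic.** If both regularizers are sparse, let $\tilde q=q$. Otherwise, at time $t$ put $\lambda=20K\log t$ and $z'_j=\max\{z_j,\max z-\lambda\}$. Let $\tilde q(z)$ be the probability vector proportional to the positive parts of $q_j(z')-K\exp(-\lambda/K)$.

Integrating the tail bound gives $R^*(z')-R^*(z)=O(t^{-20})$. Since $z'\ge z$, (1) gives $\|\tilde q(z)-q(z)\|=O(t^{-10})$. Treat $q'$ in the same way, and let $F_t(U,V)=(\tilde q(V/t^\alpha),\tilde q'(-U/t^\alpha))$.

Let $z_t(p)=(U_t,V_t)$ be the dynamic with initial scores $p$. For large $t$, set
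$$E_t(p)=-\sum_{s\ge t}\big(z_{s+1}-z_s-F_s(z_s)\big).$$
This is continuous in $p$ and uniformly $O(t^{-9})$. The sequence $\hat z_t=z_t-E_t$ satisfies
$$\hat z_{t+1}=\hat z_t+F_t(\hat z_t+E_t(p)). \tag{6}$$

For a given $p$, we can run (6) from any state at any large time. We call this the *local dynamic*. It is an approximate dynamic, and each step is continuous in the state and in $p$.

Say that a player *plays* $j$ if the weight on $j$ is positive. In the local dynamic, if $v_j\ge\Lambda(t)$, the row player does not play $j$, and his strategy does not depend on the value of $V_j$ in that range. The same holds for $u_j$ and the column player.

**Configurations.** Let $m=n-1$. A *configuration* is a labeling of the strategies by $0,\dots,m$, together with *due times* $a\in\mathbb R^m$ and *sizes* $w\in\mathbb R^m$. With $G=\frac1n\sum_jw_j$, its state at time $t$ is
$$U_j=a_j,\quad V_j=a_j-w_j+G\quad(j\ge1),\qquad U_0=t-\sum_{j\ge1}a_j,\quad V_0=U_0+G.$$
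Given a labeling, every state with $\sum U_j=\sum V_j=t$ arises in exactly one way, with $w_j=(U_j-U_0)+(V_0-V_j)$. The configuration is unchanged while both players play only $0$.

At *scale* $T$, we use
$$L=M\max\{T^\alpha h(T),T^{1/n}\},\qquad N=\big\lceil(T/L^2)^{1/(n-2)}\big\rceil,$$
$$L_j=LN^{j-1},\qquad\Lambda=\Lambda(2n\kappa T).$$
Then $L=o(\sqrt T)$, $L_m=(1+o(1))T/L$, and $N\le 2L/M$. Also, $N$ is at least a positive power of $T$.

The constants are chosen in the following order.

1. The constant $\kappa$ is specified in (11).
2. We take $\varepsilon>0$ small in terms of $\kappa$.
3. We take $M$ so large that $\Lambda\le\varepsilon L$ and $N\le\varepsilon L$.
4. We use only scales $T\ge T_0$, with $T_0$ large.

Constants in $O(\cdot)$ do not depend on these choices, while those in $O_\kappa(\cdot)$ may depend on $\kappa$.

A configuration is *$k$-ready* if $L_j/\kappa\le w_j\le\kappa L_j$ and $T/\kappa\le a_j\le\kappa T$ for all $j$, and the *offsets* $\delta_j=a_j-a_k$ lie in $[-3\Lambda,\Lambda]$ for $1\le j<k$. Every size is then at least $\Lambda/(\kappa\varepsilon)$, which dominates any $O(\Lambda)$ term.

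**Moves.** For a $k$-ready configuration, put
$$b=a_k+G,\qquad t^\sharp=a_k+\sum_{j=1}^ma_j+\sum_{j=1}^kw_j-12n\Lambda .$$
The *move of level $k$* starts at an integer time at which $U_0\in[a_k-6\Lambda,a_k-5\Lambda]$. It runs the local dynamic with two modifications.

- *Hiding.* For $j>k$, replace $(U_j,V_j)$ by $(T^2,-T^2)$, so that $j$ is never played.
- *Forcing.* Mix the column strategy with pure strategy $k$, giving the latter weight $\min\{1,\max\{0,t-t^\sharp\}\}$.

From time $t^+=\lceil t^\sharp\rceil+1$ on, the column player plays only $k$. The move ends at the first time $t\ge t^+$ at which $V_k$ exceeds every other $V_j$ by at least $\Lambda$. It lasts $O_\kappa(L_k)=o(T)$ steps, so all its times lie in $[T/\kappa,2n\kappa T]$.

We then restore the hidden coordinates, exchange the labels $0$ and $k$, and read off the output configuration $(a',w')$. Write $r_j=a'_j-a_k$ for $j\le k$, and $g=G'-G$. Since the hidden coordinates are unchanged,
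$$a'_j=a_j\quad\text{and}\quad w'_j=w_j+g\quad(j>k),\qquad\sum_{i\le j}w'_i=\sum_{i\le j}w_i+(j+1)g\quad(j\ge k). \tag{7}$$

**Claim 1.** *The output is a continuous function of the $k$-ready configuration and of $p$.*

*Proof.* Both players play only $0$ throughout the range of allowed starting times. Both would play only $k$ if the move were prolonged by a few steps. So neither choice affects the output. Near any given input we may therefore use common starting and ending times, and the output is then a finite composition of continuous maps. $\square$

**Lemma 2.** *Take a $k$-ready configuration and targets $W_j\in[L_j/\kappa,\kappa L_j]$ for $1\le j<k$. Suppose that for each such $j$,*
$$r_j>W_j\ \Rightarrow\ \delta_j=\Lambda,\qquad r_j<W_j\ \Rightarrow\ \delta_j=-3\Lambda. \tag{8}$$

*Part 1: We have $r_j=W_j$ for $j<k$, and $w'_j=r_j+O(\Lambda)$ for $j\le k$. Forcing never changes the column strategy. Throughout the move, $\max V=b+O(\Lambda)$ and $\min U=a_k+O(\Lambda)$.*

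*Part 2: We have $|g|=O_\kappa(\log T)$. If $k=1$, then $c\le g\le5$, where $c\in(0,1]$ depends only on $n$ and the regularizers.*

*Proof.* We use the labels in force before the exchange. Initially $V_0\ge b-6\Lambda$, and $V_j=b+\delta_j-w_j$ for $1\le j\le k$, with $\delta_k=0$. So the row player plays only $0$ until the first time $t_1$ at which $U_0\ge a_k+\Lambda$. This takes $O(\Lambda)$ steps.

Let $t_2$ be the first time at which $V_k>V_0-\Lambda$. Before $t_2$ the row player does not play $k$, so $U_k=a_k$. Call $j<k$ *closed* if $U_j\ge a_k+\Lambda$. The column player plays no closed strategy before $t_2$. In particular,

$(*)$ a strategy with $\delta_j=\Lambda$ is played by neither player before $t_2$.

We next show that
$$\max V\le b+O(\Lambda)\quad\text{up to time }t_2. \tag{9}$$
From $t_1$ on, let $V^c$ be the largest $V_j$ over closed $j$. At $t_1$ we have $V^c=\max V=V_0=b+O(\Lambda)$. Whenever the row player plays a closed strategy, $\max V<V^c+\Lambda$. At every other step he puts all his weight on non-closed strategies in $\{1,\dots,k-1\}$, which can happen at most $n(4\Lambda+1)$ times.

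Hence $\max V$ never exceeds the preceding value of $V^c$ by more than $O(\Lambda)$. Also, $V^c$ changes only when a strategy becomes closed, so it changes at most $n$ times. This proves (9).

*No offset equals $-3\Lambda$.* Suppose one does, so that $\Gamma\ge V_0-a_k+3\Lambda$ at time $t_1$. The next $\lfloor w_k/2\rfloor$ steps precede both $t_2$ and $t^\sharp$, and $V_0$ is constant during them. By (2) and (3), they all have $\Gamma\ge V_0-a_k+2\Lambda$. So at each of them $v_0\ge\Lambda$ or $u_k\ge\Lambda$.

The row player is not playing $k$, and the column player is not playing $0$. Thus at each of these steps some player puts all weight on $\{1,\dots,k-1\}$. There are at least $NL_{k-1}/(3\kappa)$ such steps, while by (9) the corresponding $V_j$ increase by only $O_\kappa(L_{k-1})$ in total.

Therefore some $U_j$ with $1\le j<k$ increases, before $t_2$, by more than $\kappa L_{k-1}+3\Lambda$. Then $r_j>W_j$, so $\delta_j=\Lambda$ by (8). This contradicts $(*)$.

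*No offset equals $\Lambda$.* By (8), we now have $r_j\ge W_j>\Lambda$ for $1\le j<k$. So the row player plays each such $j$ at some time, and at that time $V_j\ge b-7\Lambda$. As only $V_k$ changes after $t^+$, we have $V_j\ge b-7\Lambda$ at time $t^+$ for all $0\le j<k$. Counting the column player's total weight gives
$$\sum_{j=0}^k(V_j-b)=t-t^\sharp-12n\Lambda+\sum_{j=1}^k\delta_j. \tag{10}$$
At time $t^+$ this yields $V_k\le b+2-4n\Lambda<b-7\Lambda$. Hence $t_2>t^+$.

By $(*)$, the column player would then never play a strategy with $\delta_j=\Lambda$. This is incompatible with $V_j\ge b-7\Lambda$. So no offset is extreme, and (8) gives $r_j=W_j$.

*The rest of Part 1.* For $t\ge t^+$ and $j<k$, we now have $V_j=b+O(\Lambda)$. By (10), the move ends at time $t^\sharp+O(\Lambda)$. So $U_k=a_k+O(\Lambda)$ throughout, and the estimates on $\max V$, $\min U$ and $w'_j$ follow.

Counting the row player's total weight gives
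$$r_k=\sum_{j\le k}w_j-\sum_{j<k}W_j+O(\Lambda)\ge w_k/2 .$$
Thus from time $t^\sharp$ on, every strategy other than $k$ has $u_j\ge2\Lambda$. The column player would play only $k$ even without forcing.

*Part 2.* The move is an approximate dynamic. At its two ends, $H$ equals $G+o(1)$ and $G'+o(1)$. By (3), $g\ge-o(1)$.

Since $\max V=b+O(\Lambda)$, the column player gives total weight $O(\Lambda)$ to strategies at times when they have $v_j<2\Lambda$. By (4),
$$\sum_t D^V_t=O_\kappa(\Lambda T^{-\alpha})=O_\kappa(\log T).$$
The same holds for $D^U_t$. Also $\sum d_t=O_\kappa(T^{\alpha-1}L_m)=O_\kappa(1)$. This proves the first assertion.

Now let $k=1$. During the first $\lfloor w_1/2\rfloor$ steps $v_1\ge2\Lambda$, and afterwards $u_0\ge2\Lambda$. Applying Lemma 1 to these two stretches gives $g\le4+o(1)$.

Before $t_1$, the difference $U_0-U_1$ crosses $[-\Lambda,\Lambda]$ at unit speed. By the tail bound, the weight that $Y_t$ gives to $0$ falls from at least $3/4$ to at most $1/4$ within $J=O(t^\alpha)$ steps. By (5), $\sum\|\Delta Y_t\|\ge1/3$ over these steps. Then (4) and the Cauchy–Schwarz inequality give
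$$\sum_t D^U_t\ge(1-o(1))\frac{t^\alpha}{18\beta J}.$$
This is bounded below by a positive constant depending only on $n,K,\beta$. $\square$

**The main dynamic.** For $1\le j\le m$, set
$$A_j=2^{j-m}\,c/2,\qquad B_j=2^{m-j}\,11n,\qquad\kappa=4\max\{B_1,1/A_1\}. \tag{11}$$
Define scales by $T_{i+1}=T_i+L_m(T_i)$. The parameters of consecutive scales agree up to factors $1+o(1)$.

*Epoch* $i$ consists of $N^{m-1}$ moves at scale $T_i$. The level of its $d$-th move is the largest $k$ such that $N^{k-1}$ divides $d$. In particular, each epoch ends with a move of level $m$. Number all the moves $e=1,2,\dots$, and add a formal move $0$ of level $m$ at scale $T_0$. This schedule determines all the labelings.

Let $t_0=\lceil nT_0\rceil$. Our unknowns are:

- the initial scores $p\in[-3t_0,3t_0]^{2n}$;
- a target $W^e_j\in[A_jL_j,B_jL_j]$, for each $e\ge0$ and each $j\ge1$ below the level of $e$;
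- an offset $\delta^e_j\in[-3\Lambda,\Lambda]$, for each $e\ge1$ and each $j\ge1$ below the level of $e$.

The unknowns determine a sequence of configurations. The output of move $0$ has $w_j=W^0_j$ for $j<m$, $w_m=L_m$, and $a_j=s_0+w_j-\Lambda$. Here $s_0=(1+o(1))T_0$ is chosen so that $s_0+\sum a_j=t_0$. Let $\zeta$ be the state of this configuration at time $t_0$.

Now let move $e\ge1$ have level $k$, and let $(a,w)$ be the previous output. Put $\delta^e_k=0$ and $s_e=a_1-\delta^e_1$. Record the *mismatches*
$$\rho^e_j=(a_j-\delta^e_j)-(a_{j+1}-\delta^e_{j+1}),\qquad1\le j<k.$$
Then *align* the clocks by replacing $a_j$ with $s_e+\delta^e_j$ for $j\le k$, and apply the move. Alignment changes nothing if all the mismatches vanish.

The $k$-ready configurations form a closed set. By Claim 1 and the Tietze extension theorem, we may extend each move continuously to all configurations. The sequence is then defined for every choice of unknowns.

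For $j$ below the level of $e$, let $e[j]$ be the next move of level greater than $j$. Consider the map
$$p\mapsto p+\zeta-\hat z_{t_0}(p),\qquad\delta^e_j\mapsto[\delta^e_j+r^e_j-W^e_j],\qquad W^e_j\mapsto[W^e_j-\rho^{e[j]}_j],$$
where the outer brackets denote the nearest point of the allowed interval. The first component stays in its box, because $\|\hat z_{t_0}(p)-p\|_\infty\le2t_0$ and $\|\zeta\|_\infty\le t_0$.

Each component depends continuously on finitely many unknowns. By the Schauder–Tychonoff theorem, a continuous self-map of a countable product of compact intervals has a fixed point. Fix one. At it, $\hat z_{t_0}(p)=\zeta$, and (8) holds for every move.

**Claim 2.** *The input of every move is ready, so Lemma 2 applies to it. Every output satisfies $A_mL_m\le w_m\le B_mL_m$. For $j<m$, it satisfies $|w_j-W|\le W/10$, where $W$ is the most recent target for clock $j$.*

*Proof.* We use induction on the moves. Suppose Lemma 2 has applied so far. After a move $e$ of level $k$, including move $0$,
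$$a_j=s_e+w_j+O(\Lambda)\qquad(j\le k). \tag{12}$$

Consider $j=1,\dots,m-1$ in turn. Just after the latest move of level greater than $j$, we have $\sum_{i\le j}w_i=W+O(\Lambda)+o(L_j)$. Fewer than $N^j$ moves have followed, and at most a $1/N$ fraction of them have level above $1$. By Part 2 of Lemma 2, their gains total $O(N^j)=O(\varepsilon L_j)$.

Alignment does not change sizes, and the lower clocks have size $o(L_j)$. So (7) gives $w_j=W+O(\varepsilon L_j)$, which suffices for small $\varepsilon$.

For the top clock, a complete epoch increases $G$ by between $c-o(1)$ and $5+o(1)$ times $N^{m-1}=(T_{i+1}-T_i)/L(T_i)$. For large $T$, the derivative of $T/L(T)$ lies between $1/(2L)$ and $1/L$. Initially $nG=(1+o(1))T_0/L(T_0)$. Summing over epochs gives
$$(c-o(1))\,T/L\le nG\le(10n+o(1))\,T/L .$$
An incomplete epoch contributes only $o(L_m)$. Since $w_m=nG-o(L_m)$, the bound on $w_m$ follows.

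Finally, (12) gives
$$s_{e+1}-s_e=w_1+O(\Lambda)\in[A_1L/2,\ 2B_1L]. \tag{13}$$
An epoch has $L_m/L$ moves and advances $T$ by $L_m$. Hence $s_{e+1}\in[A_1T/3,3B_1T]$. Every due time was set in the current or previous epoch, so it is within $O_\kappa(L_m)=o(T)$ of $s_{e+1}$. The next aligned input is therefore ready. $\square$

**Claim 3.** *All mismatches vanish.*

*Proof.* We use induction on $j$. Suppose all mismatches with index below $j$ vanish. Then, just before alignment at any move $f$ of level at least $j$, we have $a_j=s_f+O(\Lambda)$.

Take a move $e$ of level greater than $j$. Let $e=f_0<f_1<\dots<f_N=e[j]$ be the moves of level at least $j$ in this range, and let $w^{(i)}$ be the sizes after $f_i$. The due time $a_j$ is unchanged between consecutive $f_i$. So (12) gives $s_{f_{i+1}}=s_{f_i}+w^{(i)}_j+O(\Lambda)$. The due time $a_{j+1}$ is unchanged between $e$ and $e[j]$. Hence
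$$\rho^{e[j]}_j=\sum_{i=0}^{N-1}w^{(i)}_j-w^{(0)}_{j+1}+O(N\Lambda),$$
and the error term is $O(\varepsilon L_{j+1})$.

If this mismatch is positive, the fixed-point equation forces $W^e_j=A_jL_j$. By Claim 2, the mismatch is then at most
$$\big(0.55A_{j+1}-0.9A_{j+1}+O(\varepsilon)\big)L_{j+1}<0 .$$
If it is negative, then $W^e_j=B_jL_j$, and the mismatch is at least
$$\big(1.8B_{j+1}-1.1B_{j+1}-O(\varepsilon)\big)L_{j+1}>0 .$$
Both cases are contradictory. Every move $f\ge1$ of level greater than $j$ equals $e[j]$ for some $e$, so the induction is complete. $\square$

It remains to check that the moves are pieces of the local dynamic started at $\zeta$. Alignment has no effect by Claim 3, and forcing has no effect by Lemma 2.

At the end of move $e$, we have $U_0=s_e+O(\Lambda)$. Inductively, we also have $v_j\ge\Lambda$ for all $j\ge1$. Each $a_j$ equals $s_f+\delta^f_j$, where $f$ is the next move of level at least $j$. By (13), every $a_j$ is therefore at least $s_{e+1}-3\Lambda$. So both players play only $0$ until move $e+1$ starts.

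If $j$ is hidden in that move, then $f\ge e+2$, and so $a_j\ge s_{e+1}+A_1L/2-3\Lambda$. During the move, $\min U=s_{e+1}+O(\Lambda)$ and $\max V$ does not decrease. Thus $u_j,v_j\ge\Lambda$ throughout, and hiding has no effect either.

The moves, joined by these stretches, therefore form the sequence $\hat z_t(p)$. Throughout the epoch at scale $T$, its gap is $G+O(\Lambda)=\Theta(T/L)$ and its time is $t=\Theta(T)$. Since $z_t(p)-\hat z_t(p)\to0$, Theorem 2 follows. $\square$

*Proof of Theorem 1, Part 4.* For $p=(U^\circ,V^\circ)\in[-3t_0,3t_0]^{2n}$, extend $I_n$ to a matrix $Q$ with one extra strategy $*$ for each player:
$$Q_{j*}=Z+(n+1)V^\circ_j,\qquad Q_{*j}=-Z+(n+1)U^\circ_j,\qquad Q_{**}=0 .$$
The scores start at zero and are updated by $Q^{\mathrm T}x_t$ and $Qy_t$. The first step is uniform. After it, the scores of the original strategies equal $p$, up to one additive constant per player. Let $z_t(p)$, $t\ge2$, be these scores with the constants removed.

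For large $Z$, each player's strategy $*$ is worse than each original strategy by at least $Z/2$ against every opposing strategy. For $t\ge2$, its weight is thus zero under gradient descent, and at most $\exp(-\eta Z(t-1)/(2t^\alpha))$ under Hedge. So, for large $Z$, the increment $z_{t+1}-z_t$ is within $t^{-10}$ of $(X_t(V_t),Y_t(U_t))$, for all $t\ge2$ and all $p$ in the box.

The proof of Theorem 2 used only that $z_t(p)$ starts at $p$, is continuous in $p$, and has such increments. Its constants, including $t_0$, do not depend on $Z$. It therefore supplies a $p$ for which the gap of $z_t(p)$ grows at the stated rate. The total regret in $Q$ differs from that gap by a bounded amount. $\square$

**Remark 2.** Theorem 2 and the upper bound below allow the two players to use different light-tailed regularizers. In particular, they may use different constants $\eta$, or one may run Hedge while the other runs gradient descent.

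## Appendix: The Upper Bound

*Proof of Theorem 1, Part 1.* Summing (3) and using (4) gives the classical bound $\Gamma_t=O(t^{1-\alpha})$. This settles the case $\alpha\ge1/n$.

Let $\alpha<1/n$, and consider the times in $[T,2T]$ for large $T$. Put $\Lambda=\Lambda(2T)$ and $L=\lceil T^{1/n}\rceil$, so that $\Lambda=o(L)$ and $L=o(\sqrt T)$. We prove the following statement by induction on $k\le n$.

*If at most $k$ strategies are ever active during an interval of at most $L^k$ steps, then $H$ increases by $O(L^{k-1})$ over that interval.*

The case $k=1$ is Lemma 1. For $k\ge2$, let $S$ be a set of $k$ strategies containing the active ones. Let $t'$ be the first time at which $\max V$ has risen by $2\Lambda$. Until then, $\Gamma$ and $H$ rise by $O(\Lambda)$. If there is no such time, we are done.

For $j\notin S$, the score $V_j$ gains only $o(1)$ in total over the steps with $v_j<2\Lambda$, since at those steps $u_j\ge2\Lambda$. Hence $v_j\ge2\Lambda-2\ge\Lambda$ from $t'$ on, and $U_j$ gains only $o(1)$ after $t'$.

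The sum of $U_j-V_j$ over all strategies is constant. So its sum over $S$ decreases by at most $o(1)$ after $t'$. For $t\ge t'$, we obtain
$$\sum_{j\in S}(u_j+v_j)=k\Gamma_t+\sum_{j\in S}(U_j-V_j)\ge k(\Gamma_t-\Gamma_{t'})-1 .$$

Let $t''$ be the last time in the interval with $\Gamma_{t''}\le\Gamma_{t'}+4L^{k-1}$. By (2), $H$ has risen by $O(L^{k-1})$ up to that time. At every later time, some $j\in S$ has $u_j+v_j\ge4L^{k-1}-1$. This quantity changes by at most $2$ per step, so $j$ stays inactive for the next $L^{k-1}$ steps.

Cut the rest of the interval into at most $L$ blocks of at most $L^{k-1}$ steps. Each block has at most $k-1$ active strategies, so it adds $O(L^{k-2})$ to $H$. This completes the induction.

Taking $k=n$ shows that $H$ rises by $O(T^{1-1/n})$ over any subinterval of $[T,2T]$. Summing over dyadic $T$ gives $\Gamma_t\le H_t=O(t^{1-1/n})$. $\square$
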